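# Two Extrema, One Fork: A Direct Proof of the Power-Map Theorem for Draft Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Best-first allocation fills a speculative draft tree with the nodes whose edge scores have the largest products along root paths. A recent theorem says that power maps are the only continuous, strictly increasing rescalings of these scores that never change the result, and that three candidates and a budget of two expose every other rescaling. Its proof derives Cauchy's functional equation and then cites the solution of that equation. We replace both steps by a construction. Divide the rescaling by a power map that it crosses, and locate the maximum and the minimum of the quotient on an interval. These two points and their ratio give the three scores of a separating tree, up to a small perturbation. The proof needs no functional equation, iteration, rational approximation, or integration, and the only result it quotes is the extreme value theorem. A variant removes the hypotheses of continuity and monotonicity.

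## 1 Introduction

A speculative decoder proposes tokens cheaply and lets the target model check them in parallel (Leviathan et al., 2023). When the proposals form a tree and only $K$ nodes can be checked, the usual rule multiplies edge scores along root paths and expands the best node first (Chen et al., 2024; Oliaro et al., 2025). The CalTree paper (Anonymous, 2026, Theorem 1) identifies the rescalings that this rule ignores: they are exactly the power maps $p\mapsto p^\alpha$.

Its proof has two stages. Limits taken from both sides of a tie show that an invariant rescaling $g$ satisfies $g(xy)=g(x)g(y)$. A change of variables then gives Cauchy's additive equation, whose continuous solutions are taken from Aczél (1966). The power map thus comes from the cited theorem, and a separating tree is shown to exist without being located. We start from the other end: *given a rescaling that is not a power map, which tree does it change?*

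**Compare the two most distorted scores.** Relative to a suitable power map, $g$ inflates some scores and deflates others. Let the most inflated and the most deflated score compete at the root, and extend the larger of the two by one edge so that the paths tie. One path carries a single extreme distortion. The other carries the opposite extreme, and its extra edge cannot be distorted enough to make up the difference. So $g$ breaks the tie.

**Contributions.**

- **Proof.** A short, self-contained proof of the whole theorem, including its three-node clause, that constructs the separating tree (Section 2.2).
- **Extension.** The same construction characterizes power maps among all functions $g:(0,1]\to(0,1]$ (Section 2.4).

## 2 How three nodes detect a power map

### 2.1 Setup

We use the model of Anonymous (2026). A *candidate tree* is a finite rooted tree with a score in $(0,1]$ on each edge. The *priority* of a node is the product of the scores on its root path. *Best-first allocation* with budget $K$ starts from the root and repeatedly adds the highest-priority unselected node whose parent is selected. It stops after $K$ additions or when no node remains. Ties follow a fixed order in which shallower nodes come first. A map $g:(0,1]\to(0,1]$ *preserves* an allocation if replacing every edge score $p$ by $g(p)$ leaves the selected tree unchanged.

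The *fork* $F(x,y,z)$ has three non-root nodes and is always allocated with $K=2$:

$$
c\ \xleftarrow{\ \ z\ \ }\ \text{root}\ \xrightarrow{\ \ x\ \ }\ a\ \xrightarrow{\ \ y\ \ }\ b .
$$

If $xy>z$, then also $x>z$, so best-first takes $a$ and then $b$. If $xy\le z$, it cannot take $b$ before $c$. Hence

$$
F(x,y,z)\ \text{ yields }\ \{a,b\}\ \text{ if } xy>z,\quad\text{and }\ \{a,c\}\ \text{ otherwise.}\tag{1}
$$

### 2.2 Two extrema locate the separating tree

**Theorem 1** (Power maps; Anonymous, 2026)**.** *A continuous, strictly increasing map $g:(0,1]\to(0,1]$ preserves best-first allocation for all candidate trees, scores, and budgets exactly when $g(p)=p^\alpha$ for some $\alpha>0$. Any other such map changes the allocation of a fork, a tree with three non-root nodes, at $K=2$.*

The proof (Appendix A) chooses $\alpha$ and an interval $[\varepsilon,1]$ on which the *distortion* $r(p)=g(p)/p^\alpha$ takes values on both sides of $1$. If $z<x$ are the locations of its two extrema, then $F(x,z/x,z)$ is tied before $g$ is applied and not afterwards. Moving $z$ slightly makes the two allocations differ.

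**An example.** The logistic calibration $g(p)=\sigma(\log p)=p/(1+p)$ crosses $p^2$ in $[\frac12,1]$. There $r(p)=1/(p(1+p))$ has maximum $\frac43$ at $z=\frac12$ and minimum $\frac12$ at $x=1$, so the tied fork is $F(1,\frac12,\frac12)$. Lower its last score to $\frac25$. The raw scores select $b$, since $\frac12>\frac25$. The calibrated scores select $c$, since $\frac16<\frac27$.

### 2.3 The functional equation is not needed

The original proof can be made self-contained by appending any solution of Cauchy's equation. Table 1 therefore compares our proof with the short completions known to us (sources in Section 3). Each must establish an exact identity for all pairs of scores and then solve it. Our proof evaluates $g$ on one triple.

Table 1: **One comparison replaces deriving and solving an equation.** Steps of the necessity proof after equation 1.

| Route | Obtaining $g(xy)=g(x)g(y)$ | Remaining steps |
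|---|---|---|
| Original, with Cauchy's solution | Limits from both sides of a tie | Take logarithms, induct over integers, pass to rationals, extend by density |
| Original, with a squeeze | Same | Induct to get $g(p^n)=g(p)^n$, trap $p^n$ between powers of a fixed base, let $n\to\infty$ |
| Original, with integration | Same | Take logarithms, subtract a line, deduce periodicity, integrate over a shifted period |
| **This paper** | **Not needed** | Divide by a power map, compare the two extrema, perturb one score |

The extreme value theorem does not carry the difficulty. It only lets us name the two points, and the next result does without it.

### 2.4 Regularity is not needed either

**Proposition 1** (Arbitrary rescalings)**.** *If a function $g:(0,1]\to(0,1]$ preserves the allocation of every fork, then $g(p)=p^\alpha$ for some $\alpha>0$.*

Forks with $y=1$ force $g$ to increase, which bounds the distortion on $[\varepsilon,1]$. Points that are nearly extreme then serve in place of the extrema. The proof of Theorem 1 does not depend on this proposition.

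## 3 Related work

**Draft-tree allocation.** Best-first expansion maximizes the sum of priorities at a given budget (Chen et al., 2024; Oliaro et al., 2025; Oh et al., 2026). We use only the definition of the procedure, not this optimality. Theorem 1, the fork as a test instance, the idea of examining it near a tie, and the easy sufficiency argument are all due to Anonymous (2026). Our contribution is the choice of scores that proves necessity directly.

**Cauchy's equation.** The solution through rational multiples goes back to Cauchy (1821); see Aczél (1966), and Reem (2017) for the history, including Darboux's replacement of continuity by monotonicity or boundedness. Hardy (2001, Appendix 2) gives the squeeze between powers for integer arguments, an easy case of a theorem of Erdős (1946). Reem (2017, Remark 3.3) gives the argument by periodicity and integration. Theorem 1 is also a close relative of the uniqueness of additive scales in measurement theory (Krantz et al., 1971).

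**Extremal arguments.** Our tools are classical. Dividing by $p^\alpha$ is the multiplicative form of subtracting a candidate linear solution. Inspecting the remainder where it is extreme is a maximum principle, as used for Cauchy-type equations by Paneah and Shalit (see Shalit, 2005). Forming $z/x$ is one subtraction step of Euclid's algorithm on logarithms. We know of no earlier proof of Theorem 1 that combines them.

## 4 Conclusion

A rescaling that is not a power map crosses one, and the two scores it distorts most determine a three-node tree whose allocation it changes. This proves the power-map theorem without deriving or solving a functional equation.

**Limitations.** Like the original theorem, our results let scores range over all of $(0,1]$. The separating fork need not occur in a given workload, and the proof does not measure how many accepted tokens a changed allocation costs.

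## A Proofs

**Conventions.** The extreme value theorem states that a continuous real function on a closed, bounded interval attains its minimum and its maximum.

**Theorem 1.** *If.* The map $p\mapsto p^\alpha$ raises every priority to the power $\alpha$. All comparisons and ties are unchanged, so best-first makes the same choices.

*Only if.* Suppose $g$ is not a power map. The exponent $\log g(p)/\log p$ is positive on $(0,1)$, and it is not constant there, since continuity would extend $g(p)=p^\alpha$ to $p=1$. Choose $\alpha$ strictly between two of its values. Then $r(p)=g(p)/p^\alpha$ takes values on both sides of $1$ on some interval $I=[\varepsilon,1]$ with $\varepsilon>0$. Its minimum $m$ and maximum $M$ on $I$ therefore satisfy $0<m<1<M$.

Take a minimizer and a maximizer, and call the smaller of the two points $z$ and the larger $x$. Put $y=z/x$, which lies in $[z,1]\subseteq I$. Since $xy=z$ and $m\le r(y)\le M$,

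$$
\frac{g(x)\,g(y)}{g(z)}\;=\;r(x)\,\frac{r(y)}{r(z)}\quad
\begin{cases}
\ \ge M>1 & \text{if } z \text{ is the minimizer,}\\[2pt]
\ \le m<1 & \text{if } z \text{ is the maximizer.}
\end{cases}\tag{2}
$$

Keeping $x$ and $y$ fixed, raise $z$ slightly in the first case and lower it slightly in the second, which is possible because $0<z<1$. By continuity, $g(x)g(y)/g(z)$ stays on its side of $1$, while $xy/z$ moves from $1$ to the opposite side. By equation 1, $g$ changes the allocation of $F(x,y,z)$. □

**Proposition 1.** By equation 1, the hypothesis says that for all $x,y,z\in(0,1]$,

$$
xy>z\iff g(x)g(y)>g(z).\tag{3}
$$

Taking $y=1$ gives $g(z)<g(x)g(1)\le g(x)$ whenever $z<x$, so $g$ is strictly increasing. In particular, $g(p)=p^\alpha$ on $(0,1)$ would force $g(1)=1$. If $g$ is not a power map, we can therefore choose $\alpha$, $r$, and $I$ as in the preceding proof.

On $I$ we have $g(\varepsilon)\le r\le\varepsilon^{-\alpha}$, so $m=\inf_I r$ and $M=\sup_I r$ satisfy $0<m<1<M<\infty$. Because $m<mM<M$, points $u,v\in I$ with $r(u)$ close enough to $M$ and $r(v)$ close enough to $m$ satisfy

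$$
r(u)\,m>r(v)\qquad\text{and}\qquad r(v)\,M<r(u).
$$

These points are distinct, since $m<1$.

If $v<u$, put $y=v/u\in I$. Then $uy=v$, yet $g(u)g(y)\ge r(u)\,m\,v^\alpha>g(v)$, contradicting equation 3.

If $u<v$, choose $y\in(u/v,1]\subseteq I$ so close to $u/v$ that $r(v)\,M\,(vy)^\alpha<r(u)\,u^\alpha$. Then $vy>u$, yet $g(v)g(y)\le r(v)\,M\,(vy)^\alpha<g(u)$, again contradicting equation 3. □
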